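# On the Combinatorial Dimension of Luckiness

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample-dependent class of functions generalizes if it comes from an ω-small luckiness function or, more generally, if it lies in a symmetric class with small coordinate projections. We ask which luckiness functions lead to such bounds, and answer the question for all monotone ones, that is, those for which adding sample points never makes a function luckier. The answer is a single shattering parameter $d$. For Boolean classes, if $d$ is infinite there is no distribution-free uniform convergence. If $d$ is finite, the Sauer–Shelah bound holds on average on the double sample, a polynomial ω-function can be arranged, and the deviation is of order at most $\sqrt{(v+1)/n}+d\log(en/d)/n$, where $v\le d$ is the VC-dimension visible on the sample. As a consequence we obtain a hard-margin bound for arbitrary real-valued classes with one logarithm and the optimal leading constant. A scale-sensitive version of $d$ characterizes uniform convergence in the real-valued case.

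**Keywords:** luckiness, random subclasses, coordinate projections, Sauer–Shelah lemma, margin bounds

## 1. Introduction

For a Boolean class which is fixed in advance, uniform convergence is decided by a combinatorial test: it holds for all distributions exactly when the VC-dimension is finite (Vapnik and Chervonenkis, 1971). Many classes of interest, such as the classifiers with a large margin on the data, are chosen after seeing the sample. For these the theory offers sufficient conditions, which have to be verified for every distribution and involve a ghost sample. In this article we replace those conditions by a combinatorial test which is also necessary.

Let $F$ be a class of functions on $\Omega$. Let $\sigma_n=(X_1,\dots,X_n)$ and $\tau_n=(Y_1,\dots,Y_n)$ be independent samples from a probability measure $\mu$, and put $\zeta=(\sigma_n,\tau_n)$. Mendelson and Philips (2004) showed that a random subclass $\mathcal F(\sigma_n)\subset F$ generalizes whenever there is a permutation-invariant, or *symmetric*, map $F^{\rm sym}_{2n}$ for which

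$$
Pr\{\mathcal F(\sigma_n)\not\subset F^{\rm sym}_{2n}(\zeta)\}\le\delta, \tag{1.1}
$$

and the coordinate projection of $F^{\rm sym}_{2n}(\zeta)$ has a small Rademacher average.

Their principal examples come from the luckiness frameworks of Shawe-Taylor et al. (1998) and Herbrich and Williamson (2002). A luckiness function $L$ assigns a number to each function and sample, regardless of the order of the sample. Put $H(f,\zeta)=\{g\in F:L(g,\zeta)\ge L(f,\zeta)\}$. The function $L$ is *ω-small* if for all $n$, $\delta\in(0,1]$ and $\mu$,

$$
Pr\Big\{\exists f\in F:\ M\big(\tfrac1n,H(f,\zeta),L_1(\mu_{2n})\big)>\omega\big(L(f,\sigma_n),n,\delta\big)\Big\}<\delta, \tag{1.2}
$$

where $M$ is the packing number and $\mu_{2n}$ is the empirical measure of $\zeta$. Mendelson and Philips remark that pairs $(L,\omega)$ are hard to find. This suggests our question: *given a luckiness function, how can one tell whether its lucky functions generalize, and whether (1.1) or (1.2) can prove it?*

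We answer it for *monotone* luckiness functions, those with $L(f,\sigma)\ge L(f,\sigma')$ whenever every point of $\sigma$ occurs in $\sigma'$. Both standard examples, the margin and minus the empirical VC-dimension, are monotone. The level sets $\mathcal F_a(A)=\{f:L(f,A)\ge a\}$ then depend only on the finite set $A$ of sample points and decrease with it. We call any decreasing map $\mathcal F$ from finite subsets of $\Omega$ to subsets of $F$ a *monotone random subclass*, with the convention $\mathcal F(\emptyset)=F$.

**Definition 1.1** *Let $\mathcal F$ be a monotone random subclass of a Boolean class. A finite set $S$ is shattered by $\mathcal F$ if there is $y:S\to\{0,1\}$ such that, for every $A\subset S$, some $f\in\mathcal F(A)$ satisfies*

$$
f=y\ \text{ on }A,\qquad f=1-y\ \text{ on }S\setminus A .
$$

*The luckiness dimension $d(\mathcal F)$ is the supremum of the sizes of shattered sets. The visible dimension $v(\mathcal F)$ is the supremum of the sizes of sets $S$ on which $\mathcal F(S)$ realizes all $2^{|S|}$ patterns.*

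In the definition of $d$, a function has to be lucky only where it agrees with $y$. One always has $v\le d$, and both equal $VC(F)$ when $\mathcal F$ is constant. For the version space $\mathcal F(A)=\{f\in F:f=0\text{ on }A\}$, one has $v=0$ and $d=VC(F)$.

We prove a dichotomy. If $d=\infty$, the worst-case deviation equals 1 at every sample size, and any ω-function covering these functions is exponential. If $d<\infty$, then (1.1) holds with a class of $n^{O(d)}$ patterns for fixed $\delta$, and a polynomial ω-function exists for a suitably modified luckiness function. Moreover, for $3\le v\le d\le n$, the worst-case expected deviation lies between

$$
c\Big(\sqrt{\frac vn}+\frac dn\Big)\qquad\text{and}\qquad C\Big(\sqrt{\frac vn}+\frac dn\log\frac{en}{d}\Big).
$$

Thus $d$ decides whether there is convergence, while $v$ gives the leading term. The modification of the luckiness function cannot be avoided: we show that the margin itself does not satisfy (1.2) with any useful ω.

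The closest earlier work is the theory of partial concept classes (Long, 2001; Alon et al., 2021). There $v$ characterizes whether *some* algorithm learns under a data-dependent assumption, and it is known that finiteness of $v$ does not give uniform convergence. Alon et al. (2021) also show that a partial class of bounded dimension on $n$ points can be completed to $n^{O(\log n)}$ total functions, and that polynomially many may not suffice. Given Definition 1.1, their upper bound yields the qualitative characterization, and we use it in this way for real-valued classes. Their lower bound shows that a polynomial estimate needs another argument. Ours is a count over a *random* half of the double sample.

Later bounds for sample-dependent classes (Foster et al., 2019; Sachs et al., 2023) give sufficient conditions in terms of unions over rearrangements of the double sample. Recently, Alon et al. (2026) used partial classes to obtain optimal uniform convergence rates for a fixed class. We are not aware of an earlier necessary and sufficient condition for the lucky functions to generalize.

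Section 2 constructs the symmetric class. Section 3 applies it to uniform convergence, margins and ω-smallness. Its last two subsections treat real-valued classes and show when the projection observed on the sample already determines the deviation.

We finish with notation. The class $F$ is Boolean except in Theorem 2.1 and Sections 3.4 and 3.5, where it takes values in $[-1,1]$. To avoid questions of measurability, $\Omega$ is a standard Borel space, $F$ is countable, and the events $\{f\in\mathcal F(\sigma_n)\}$ are measurable. We write $[N]=\{1,\dots,N\}$, $\mu_n$ for the empirical measure of $\sigma_n$, and $G/\zeta$ for the coordinate projection of $G$ onto $\zeta$. For $V\subset\mathbb R^N$ and independent random signs $\varepsilon_i$, set

$$
R(V)=\mathbb E_\varepsilon\sup_{u\in V}\Big|\sum_{i=1}^N\varepsilon_iu_i\Big|,\qquad \Phi_d(n)=\sum_{i\le d}\binom ni .
$$

Recall that $\Phi_d(n)\le(en/d)^d$ for $1\le d\le n$. A supremum over the empty set is 0. The letters $c$ and $C$ denote positive absolute constants, not necessarily the same at each occurrence.

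## 2. Symmetrization

We use the principle of small coordinate projections in the following form.

**Theorem 2.1** (Mendelson and Philips, 2004, Corollary 2.5) *Suppose that (1.1) holds with $\delta\le1/2$ and that $R(F^{\rm sym}_{2n}(\zeta)/\zeta)\le r$ for every $\zeta$. Then, with probability at least $1-4\delta$,*

$$
\sup_{f\in\mathcal F(\sigma_n)}|\mathbb E_\mu f-\mathbb E_{\mu_n}f|\le C\Big(\frac rn+\sqrt{\frac{\log(1/\delta)}n}\Big).
$$

Our main result states that a finite luckiness dimension supplies the required symmetric map.

**Theorem 2.2** *Let $\mathcal F$ be a monotone random subclass with dimensions $v\le d<\infty$. For every $n\ge2$ and $0<\delta\le1/2$ there is a symmetric map $F^{\rm sym}_{2n}$ which satisfies (1.1) for every $\mu$, and such that for every $\zeta\in\Omega^{2n}$,*

$$
\big|F^{\rm sym}_{2n}(\zeta)/\zeta\big|\le\Big(\frac{\Phi_d(n)}{\delta}\Big)^C,
$$

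$$
R\big(F^{\rm sym}_{2n}(\zeta)/\zeta\big)\le C\Big(\sqrt{n\big(v+\log(1/\delta)\big)}+\log\Phi_d(n)\Big).
$$

The proof rests on two lemmas. The first shows that the functions which are lucky on a random half of $\zeta$ have few patterns on all of $\zeta$. These patterns depend on the half, and the second lemma removes that dependence.

For $\zeta=(z_1,\dots,z_N)$ and $I\subset[N]$, put

$$
V_\zeta(I)=\mathcal F(\{z_i:i\in I\})/\zeta\subset\{0,1\}^N .
$$

This is a monotone random subclass on the ground set $[N]$. Its dimensions are at most those of $\mathcal F$, because the indices in a shattered set carry distinct points.

**Lemma 2.3 (Counting on the Double Sample)** *Let $V$ be a monotone random subclass on $[N]$ with $d(V)\le d$. Then*

$$
2^{-N}\sum_{I\subset[N]}|V(I)|\le\Phi_d(N). \tag{2.1}
$$

*If $N=2n$ and $I$ is a uniformly random subset of size $n$, then $\mathbb E|V(I)|\le2\Phi_d(2n)$.*

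**Proof.** To a pair $(I,u)$ with $u\in\{0,1\}^N$, associate the vector $y$ which equals $u$ on $I$ and $1-u$ elsewhere. The map $(I,u)\mapsto(y,u)$ is a bijection, since $I=\{i:u_i=y_i\}$. Hence

$$
\sum_I|V(I)|=\sum_{y\in\{0,1\}^N}|V_y|,\qquad\text{where}\quad V_y=\big\{u:\ u\in V(\{i:u_i=y_i\})\big\}.
$$

Suppose that $V_y$ shatters $S$ in the ordinary sense. For each $A\subset S$ there is then some $u\in V_y$ which agrees with $y$ on $A$ and disagrees with it on $S\setminus A$. By monotonicity, $u\in V(A)$. So $S$ is shattered in the sense of Definition 1.1, and $VC(V_y)\le d$. The lemma of Sauer (1972) and Shelah (1972) gives $|V_y|\le\Phi_d(N)$, proving (2.1).

The average of $|V(I)|$ over sets of size $k$ is nonincreasing in $k$, and at least half of the subsets of $[2n]$ have size at most $n$. This gives the second claim. ∎

For constant $V$, inequality (2.1) is exactly the Sauer–Shelah lemma, so it is sharp. The size of the ghost sample is also critical. Let $F$ consist of the indicators of finite subsets of an infinite set $E\subsetneq\Omega$. Put $\mathcal F(A)=F$ if $A\cap E=\emptyset$, and $\mathcal F(A)=\emptyset$ otherwise, so that $d=0$. If $\mu$ spreads mass $p$ thinly over $E$, the expected number of patterns on the sample and $m$ ghost points approaches $(1-p)^n(1+p)^m$. For any fixed ratio $m/n>1$ this is exponential in $n$ for a suitable $p$.

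The same example shows that $\delta>0$ is needed in Theorem 2.2. When $p=1/4$, the union of $\mathcal F$ over *all* halves of $\zeta$ typically shatters about $n/2$ points.

**Lemma 2.4 (Intersection of Independent Copies)** *Let $T_1,T_2$ be independent, identically distributed random subsets of a finite metric space with distance $\rho$. Suppose that $T_1$ can always be covered by at most $M$ closed balls of radius $r\ge0$. For $0<\eta<1$, the deterministic set*

$$
G=\big\{x:\ Pr\{\rho(x,T_2)\le2r\}\ge\eta/M\big\}
$$

*can be covered by at most $M^2/\eta$ closed balls of radius $6r$, and $Pr\{T_1\cap T_2\not\subset G\}\le\eta$.*

**Proof.** Let $x_1,\dots,x_k\in G$ be more than $6r$ apart. At most $M$ of them lie within $2r$ of $T_2$, since each center of a cover of $T_2$ is within $3r$ of at most one of them. Taking expectations gives $k\eta/M\le M$. A maximal such family provides the cover.

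Now condition on $T_1$ and fix a cover of it. Call a center $z$ *rare* if $Pr\{\rho(z,T_2)\le r\}<\eta/M$. If $x\in(T_1\cap T_2)\setminus G$, then a center within $r$ of $x$ is rare and lies within $r$ of $T_2$. By independence and the union bound, this happens with probability at most $\eta$. ∎

The idea that what two subsamples both select must be frequently selected is familiar from stability selection (Meinshausen and Bühlmann, 2010).

We also need the packing bound of Haussler (1995). If a subset of $\{0,1\}^m$ has VC-dimension at most $v$ and mutual Hamming distances at least $\theta m$, where $0<\theta\le1$, then it has at most $e(v+1)(2e/\theta)^v$ elements.

**Proof of Theorem 2.2.** Fix $\zeta$ and put $V=V_\zeta$, $N=2n$, $m=\lfloor n/2\rfloor$ and $\eta=\delta/6$. Note that $4m\le N\le6m$. Let $I_1,I_2$ be independent uniformly random $m$-subsets of $[N]$, and let $I$ be a uniformly random $n$-subset containing their union. Then $I$ is a uniformly random half of $[N]$, and

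$$
V(I)\subset V(I_1)\cap V(I_2). \tag{2.2}
$$

Write $\rho$ for the Hamming distance and $\rho_J$ for the Hamming distance on the coordinates in $J$.

*Step 1: cardinality.* List $[N]\setminus I_1$ in random order, and cover the list by five fixed windows of length $m$. Call the resulting sets $J_1,\dots,J_5$. Given $I_1\cup J_t$, the set $I_1$ is a uniformly random half of it. Lemma 2.3, applied on this ground set, gives

$$
\mathbb E\,|V(I_1)/(I_1\cup J_t)|\le2\Phi_d(n).
$$

A vector is determined by these five projections, so Hölder's inequality yields $\mathbb E|V(I_1)|^{1/5}\le2\Phi_d(n)$. Hence, with probability at least $1-\eta$,

$$
|V(I_1)|\le M:=(2\Phi_d(n)/\eta)^5 .
$$

Apply Lemma 2.4 with $r=0$ to the sets $V(I_j)$, replacing each by $\emptyset$ when it has more than $M$ elements. We obtain a deterministic set $U$ with

$$
|U|\le M^2/\eta,\qquad Pr\{V(I_1)\cap V(I_2)\not\subset U\}\le3\eta. \tag{2.3}
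$$

*Step 2: covering numbers.* Put $\ell=\log(M^4/\eta^3)$. Call $I_j$ *regular* if

$$
\rho(u,u')\le12\big(\rho_{I_j}(u,u')+\ell\big)\qquad\text{for all }u,u'\in U .
$$

Exponential moments of a sum sampled without replacement are at most those for sampling with replacement (Hoeffding, 1963). Therefore

$$
\mathbb E e^{-\rho_{I_j}(u,u')}\le\Big(1-\frac{\rho(u,u')}{2N}\Big)^m\le e^{-\rho(u,u')/12}.
$$

By Markov's inequality, $I_j$ fails to be regular with probability at most $|U|^2e^{-\ell}\le\eta$. Set $T_j=V(I_j)\cap U$ if $I_j$ is regular, and $T_j=\emptyset$ otherwise.

Consider the integers $k\ge0$ for which $r_k:=2^{-k}N\ge24\ell$. Take a maximal subset of $T_j$ whose mutual $\rho_{I_j}$-distances exceed $r_k/24$. By monotonicity, $V(I_j)/I_j$ has VC-dimension at most $v$, so Haussler's bound shows that this subset has at most $e^{C(v+1)(k+1)}$ elements. By regularity, it is an $r_k$-cover of $T_j$ for $\rho$.

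Lemma 2.4, with $2^{-k-1}\eta$ in place of $\eta$, now gives a deterministic set $U_k$. It is covered by $e^{C(v+1)(k+1)}/\eta$ balls of radius $6r_k$, and it contains $T_1\cap T_2$ except with probability $2^{-k-1}\eta$. Define

$$
W=U\cap\bigcap_kU_k,\qquad F^{\rm sym}_{2n}(\zeta)=\{f\in F:\ f/\zeta\in W\}.
$$

The definitions of $U$ and $U_k$ involve no arbitrary choices and commute with permutations of $[N]$, so this map is symmetric. By (2.2) and (2.3),

$$
Pr\{V(I)\not\subset W\}\le3\eta+2\eta+\eta=\delta .
$$

This holds for every $\zeta$, and (1.1) follows by exchangeability. The cardinality bound follows from (2.3).

*Step 3: chaining.* If no $k$ was admissible, then $R(W)\le N<24\ell$. Otherwise let $k^*$ be the last admissible index, so that $r_{k^*}<48\ell$. For $u\in W$, let $\pi_ku$ be a center of the $k$-th cover within $6r_k$ of $u$, and set $\pi_{-1}u=0$. Each difference $\pi_ku-\pi_{k-1}u$ has squared Euclidean norm at most $18r_k$, and $\|u-\pi_{k^*}u\|_1\le6r_{k^*}$.

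Using the elementary bound $R(B)\le\sqrt{2\log(2|B|)}\max_{b\in B}\|b\|_2$ at each level, we get

$$
\begin{aligned}
R(W)&\le C\sum_{k\ge0}\sqrt{2^{-k}N\big((v+1)(k+1)+\log(1/\eta)\big)}+C\ell\\
&\le C\sqrt{n\big(v+\log(1/\delta)\big)}+C\log\Phi_d(n)+C\log(1/\delta).
\end{aligned}
$$

If $\log(1/\delta)\le n$, the first term absorbs the last. Otherwise the bound $R(W)\le2n$ suffices. ∎

## 3. Examples

### 3.1 Glivenko-Cantelli Subclasses

Define the worst-case expected deviation

$$
\Delta_n(\mathcal F)=\sup_\mu\ \mathbb E\sup_{f\in\mathcal F(\sigma_n)}|\mathbb E_\mu f-\mathbb E_{\mu_n}f| .
$$

The next theorem extends the Vapnik–Chervonenkis characterization to random subclasses.

**Theorem 3.1** *Let $\mathcal F$ be a monotone random subclass with dimensions $v$ and $d$. If $d=\infty$, then $\Delta_n(\mathcal F)=1$ for every $n$. If $d<\infty$, then for every $n\ge2$,*

$$
c\min\Big\{1,\ \sqrt{\frac{(v-1)_+}n}+\frac{(d-2)_+}n\Big\}\le\Delta_n(\mathcal F)\le C\Big(\sqrt{\frac{v+1}n}+\frac{\log\Phi_d(n)}n\Big).
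$$

*For $\delta\le1/2$, the upper bound holds for the deviation itself with probability at least $1-\delta$ when $v+1$ is replaced by $v+\log(1/\delta)$.*

**Proof.** Theorems 2.1 and 2.2 give the bound in probability, and integrating it gives the bound in expectation.

Subsets of shattered sets are shattered. Hence, for every integer $k\le\lceil d/2\rceil$, there is a shattered set $S$ of size $k$ on which $y$ is constant. Let $\mu$ be supported on $S$, and apply Definition 1.1 with $A$ equal to the set of sample points. The deviation of the resulting function is exactly $\mu(S\setminus A)$.

If $d=\infty$, the uniform measure gives $\Delta_n\ge1-n/k$ for every $k$. If $3\le d<\infty$, take $k=\min\{\lceil d/2\rceil,n+1\}$. Give mass $1/(n+1)$ to each of $k-1$ points and the remaining mass to the last. Then $\mathbb E\mu(S\setminus A)\ge(k-1)/(e(n+1))$.

Finally, suppose that $v\ge2$. Let $\mu$ be uniform on a set $S$ of size $k=\min\{v,n\}$ on which $\mathcal F(S)$ realizes all patterns. Since $\mathcal F(\sigma_n)\supset\mathcal F(S)$, the expected deviation is $\frac k{2n}\mathbb E|B-n/k|$, where $B$ is binomial with parameters $n$ and $1/k$. Comparing its second and fourth central moments gives $\mathbb E|B-n/k|\ge c\sqrt{n/k}$. ∎

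In particular, small coordinate projections are necessary as well as sufficient: if $\Delta_n(\mathcal F)<1$ for a single $n$, then Theorem 2.2 applies. The logarithmic gap in the second term cannot be closed using $v$ and $d$ alone. The version space of all functions on $d$ points has $\Delta_n\le d/n$, whereas the next subsection exhibits a version space with $\Delta_n$ of order $d\log(n/d)/n$.

### 3.2 Error Bounds and Margins

When the lucky functions make no errors on the sample, Lemma 2.3 gives a sharp bound directly.

**Theorem 3.2** *Let $\mathcal F$ be monotone with $d(\mathcal F)\le d$, and suppose that every $f\in\mathcal F(A)$ vanishes on $A$. Then, for every $\mu$,*

$$
\mathbb E\sup_{f\in\mathcal F(\sigma_n)}(1+\mathbb E_\mu f)^n\le2\Phi_d(2n).
$$

**Proof.** Fix $\zeta$. Let $V'(I)$ consist of all Boolean vectors which are coordinatewise below some element of $V_\zeta(I)$. This map is monotone.

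If $V'$ shatters $S$, then taking $A=S$ shows that $y=0$. A witness $u'\in V'(A)$ therefore equals 1 on $S\setminus A$. Any $u\in V_\zeta(A)$ above it also equals 1 there, and vanishes on $A$. Hence $V_\zeta$ shatters $S$, and $d(V')\le d$.

Every $f\in\mathcal F(\sigma_n)$ satisfies $2^{\sum_if(Y_i)}\le|V'([n])|$. Given $\sigma_n$, the left side has expectation $(1+\mathbb E_\mu f)^n$. Take the supremum over $f$, and then apply exchangeability and Lemma 2.3. ∎

Let $\mathcal H$ be a countable class of real-valued functions. Its fat-shattering dimension ${\rm fat}_\gamma(\mathcal H)$ is the largest size of a set $S$ with levels $s(x)$ such that, for every $A\subset S$, some $h\in\mathcal H$ has $h\ge s+\gamma$ on $A$ and $h\le s-\gamma$ on $S\setminus A$.

**Corollary 3.3** *Let $\gamma>0$ and $d={\rm fat}_{\gamma/2}(\mathcal H)$, with $1\le d\le n$. Draw $n$ independent examples $(x_i,y_i)$, with $y_i\in\{-1,1\}$, from any distribution. With probability at least $1-\delta$, every $h\in\mathcal H$ with $\min_iy_ih(x_i)\ge\gamma$ satisfies*

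$$
\log\big(1+Pr\{yh(x)\le0\}\big)\le\frac{d\log(2en/d)+\log(2/\delta)}n .
$$

**Proof.** Let $\mathcal F(A)$ consist of the indicators of $\{yh(x)\le0\}$, over all $h$ with $yh(x)\ge\gamma$ on $A$. If $\mathcal F$ shatters $S$, then for each $A\subset S$ some $h$ has $yh(x)\ge\gamma$ on $A$ and $yh(x)\le0$ on $S\setminus A$. The inputs in $S$ are therefore distinct, and they are $\gamma/2$-shattered at the levels $y\gamma/2$. Apply Theorem 3.2 and Markov's inequality. ∎

For fixed $\delta$ and $n/d\to\infty$, the error is thus at most $(1+o(1))\,d\log(n/d)/n$. The bound of Shawe-Taylor et al. (1998) has a product of two logarithms. The covering estimate of Rudelson and Vershynin (2006) lowers the power of the logarithm to $1+\epsilon$, with the dimension measured at a scale proportional to $\epsilon\gamma$. For linear classes a single logarithm was known (Zhang, 2002).

The leading constant 1 is that of the ε-net theorem of Komlós et al. (1992), and it cannot be improved. Fix $0<\eta<1$ and let $\mu$ be uniform on

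$$
k=\Big\lceil \frac{n}{(1-\eta)\log(n/d)}\Big\rceil
$$

points, all labelled $+1$. Let $\mathcal H$ consist of the $\{-\gamma,\gamma\}$-valued functions with at most $d$ negative values. The number of unseen points has mean $k(1-1/k)^n\gg d$ and variance at most its mean. So, with probability tending to one, some $h$ has margin $\gamma$ on the sample and error $d/k\sim(1-\eta)d\log(n/d)/n$.

### 3.3 Luckiness

For a Boolean class, the packing number in (1.2) counts patterns at mutual Hamming distance at least 2. Splitting the patterns by parity shows that it lies between $\frac12|H(f,\zeta)/\zeta|$ and $|H(f,\zeta)/\zeta|$.

Let $\Omega$ be the unit ball of $\ell_2$. Let $f_w$ be the indicator of $\{x:\langle w,x\rangle>0\}$, where $w\ne0$ is finitely supported and rational, and let

$$
L(f_w,\sigma_n)=\min_i|\langle w,X_i\rangle|/\|w\|_2
$$

be the margin. As in Corollary 3.3, $d(\mathcal F_\gamma)$ is at most the fat-shattering dimension of the unit linear functionals at scale $\gamma/2$, which is at most $4/\gamma^2$. Hence $\Delta_n(\mathcal F_\gamma)\le C/(\gamma\sqrt n)$. Nevertheless, (1.2) does not certify this.

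**Proposition 3.4** *If the margin satisfies (1.2), then $\omega(1/\sqrt2,n,\delta)\ge2^{n-1}$ for all $n\ge2$ and $\delta\le1/6$.*

**Proof.** Let $e_0,e_1,\dots$ be the standard basis. Put mass $1/n$ at the origin, and spread the rest uniformly over the points $(e_0+e_j)/\sqrt2$, $1\le j\le k$. With probability at least $3/16$, the origin occurs in $\tau_n$ but not in $\sigma_n$. For large $k$, the probability that this happens and the points of $\sigma_n$ are distinct exceeds $1/6$.

On this event, $f_{e_0}$ has margin $1/\sqrt2$ on $\sigma_n$ and margin 0 on $\zeta$. Thus $H(f_{e_0},\zeta)=F$, which shatters the linearly independent points of $\sigma_n$. ∎

Mendelson and Philips (2004) list the margin as an example for (1.2), so that remark needs a qualification. The original condition of Shawe-Taylor et al. (1998) allows a few points of the double sample to be discarded, and is not affected.

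The appropriate question is therefore whether *some* ω-small pair certifies the functions which $L$ regards as lucky.

**Theorem 3.5** *Let $L$ be a monotone luckiness function and put $d(a)=d(\mathcal F_a)$.*

1. *There are a permutation-invariant luckiness function $L^*$ and a function ω which satisfy (1.2), such that for all $f$, $n$, $\sigma_n$ and $\delta$,*
$$
\omega\big(L^*(f,\sigma_n),n,\delta\big)\le\big(2\Phi_j(n)/\delta\big)^C,\qquad\text{where } j=d(L(f,\sigma_n)).
$$
2. *Suppose that $d(a)=\infty$ and that $(L^*,\omega)$ is any pair satisfying (1.2). Then for every $n$ and $\delta\le1/2$ there are $f$ and $\sigma_n$ with $L(f,\sigma_n)\ge a$ and $\omega(L^*(f,\sigma_n),n,\delta)\ge2^{n-1}$.*

**Proof.** For nonempty $A$, put $\mathcal F^j(A)=\{f:d(L(f,A))\le j\}$. This map is monotone because $d(a)$ is nonincreasing. Its dimension is at most $j$: the finitely many witnesses for a shattered set all belong to a single level $\mathcal F_a$ with $d(a)\le j$.

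For $n\ge2$, $0\le j\le n$ and $i\ge1$, let $G^{j,i}$ be the symmetric map which Theorem 2.2 gives for $\mathcal F^j$ with failure probability $2^{-i}$. It has at most $(2^i\Phi_j(n))^{C_0}$ patterns, where $C_0$ is absolute. For $\zeta\in\Omega^{2n}$, define the integer

$$
b(f,\zeta)=\min\Big(\{4^n\}\cup\{2^i\Phi_j(n):\ f\in G^{j,i}(\zeta)\}\Big),
$$

and put $b=0$ on samples of all other lengths. At most $w^2$ pairs $(i,j)$ have $2^i\Phi_j(n)\le w$. Hence, for $w\ge1$, the functions with $b(f,\zeta)\le w$ have at most $w^{C_0+2}$ patterns on $\zeta$.

Condition (1.2) uses luckiness in two ways: to order functions on the double sample, and to pass information to ω. We assign these roles to the integer and fractional parts of

$$
L^*(f,\zeta)=-b(f,\zeta)+\frac1{2+d(L(f,\zeta))},
$$

where $1/\infty=0$. If $a$ has fractional part $1/(2+j)$ for an integer $j\ge0$, set

$$
\omega(a,n,\delta)=\big\lceil(8\Phi_j(n)^2/\delta)^{C_0+2}\big\rceil .
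$$

For other $a$, use the same formula with $j=\infty$. When $j\ge n$ or $n=1$ we have $\omega\ge4^n$, which no packing number in (1.2) can exceed.

For $n\ge2$ and $j<n$, let $i_j$ be the least integer with $2^{-i_j}\le2^{-j-2}\delta$. With probability at least $1-\delta/2$, we have $\mathcal F^j(\sigma_n)\subset G^{j,i_j}(\zeta)$ for all these $j$. On this event, every $f$ with $d(L(f,\sigma_n))=j$ satisfies

$$
b(f,\zeta)\le2^{j+3}\Phi_j(n)/\delta\le8\Phi_j(n)^2/\delta .
$$

Since $L^*(g,\zeta)\ge L^*(f,\zeta)$ implies $b(g,\zeta)\le b(f,\zeta)$, the first claim follows.

For the second claim, let $\mu$ be uniform on a sufficiently large set shattered by $\mathcal F_a$. There is then a double sample of $2n$ distinct points outside the exceptional event in (1.2). For every subset $B$ of $\tau_n$, choose $f_B\in\mathcal F_a(\sigma_n\cup B)\subset\mathcal F_a(\sigma_n)$ which agrees with $y$ on $B$ and nowhere else on $\tau_n$. Let $f$ minimize $L^*(\cdot,\zeta)$ among these $2^n$ functions. Its lucky set contains all of them, so its packing number is at least $2^{n-1}$. ∎

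The functions $L^*$ and ω constructed here need not be monotone, and (1.2) does not require them to be.

### 3.4 Real-Valued Classes

Let $F$ take values in $[-1,1]$. Define $d_\gamma(\mathcal F)$ as the supremum of the sizes of sets $S$ with the following property: there are a level $s\in\mathbb R$ and a sign $y\in\{-1,1\}$ such that, for every $A\subset S$, some $f\in\mathcal F(A)$ has $yf\le s$ on $A$ and $yf\ge s+\gamma$ on $S\setminus A$. For constant $\mathcal F$, the equivalence of the first two statements below is due to Alon et al. (1997).

**Theorem 3.6** *For a monotone random subclass $\mathcal F$, the following are equivalent.*

1. *$\Delta_n(\mathcal F)\to0$.*
2. *$d_\gamma(\mathcal F)<\infty$ for every $\gamma>0$.*
3. *For all $\epsilon,\delta>0$ and all sufficiently large $n$, some symmetric map satisfies (1.1) for every $\mu$ and has $R(F^{\rm sym}_{2n}(\zeta)/\zeta)\le\epsilon n$ for every $\zeta$.*

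We use the following result of Alon et al. (2021). Let $\mathcal P$ be a family of pairs $(A,B)$ of disjoint subsets of a set with at most $N$ elements, $N\ge2$. Suppose that no set $S$ with $|S|>k$ has all its ordered partitions into two parts of the form $(A\cap S,B\cap S)$. Then there is a family of at most $\exp(C(k+1)\log^2N)$ sets which contains, for every $(A,B)\in\mathcal P$, a set $T$ with $B\subset T$ and $A\cap T=\emptyset$.

**Proof.** Theorem 2.1 shows that 3 implies 1. If $d_\gamma=\infty$, the uniform measure on a witnessing set $S$ with $|S|>n$ gives $\Delta_n\ge\gamma-2n/|S|$. Letting $|S|\to\infty$ shows that 1 implies 2.

Assume 2. Fix $0<\gamma\le1$, put $Q=\gamma\mathbb Z\cap[-1,1]$, and let $Z$ be the set of points of $\zeta$. For $s\in Q$ and $y=\pm1$, consider the pairs $A,B\subset Z$ for which some $f\in\mathcal F(A)$ has $yf\le s$ on $A$ and $yf\ge s+\gamma$ on $B$. By monotonicity, the quoted result applies with $k=d_\gamma$.

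Let $\mathcal T$ be the union of the resulting families, selected using a fixed Borel ordering of $\Omega$. It depends only on $Z$, and $\log|\mathcal T|=O(\log^2n)$, with constants depending on $\gamma$ and $d_\gamma$. Put $\ell=\log_2(|\mathcal T|^2/\delta)$.

Let $F^{\rm sym}_{2n}(\zeta)$ consist of those $f$ for which, for every $s\in Q$, there are $T_s^+,T_s^-\in\mathcal T$ such that

$$
Z\cap\{f\ge s+\gamma\}\subset T_s^+,\qquad Z\cap\{f\le s-\gamma\}\subset T_s^-,
$$

and $T_s^+\cap T_s^-$ contains at most $\ell$ entries of $\zeta$.

If $f\in\mathcal F(\sigma_n)$, we can satisfy the two inclusions with $T_s^+$ avoiding the sample points where $f\le s$, and $T_s^-$ avoiding those where $f\ge s$. Their intersection then avoids $\sigma_n$. A fixed set containing more than $\ell$ entries of $\zeta$ avoids a random half with probability at most $2^{-\ell}$. A union bound over pairs in $\mathcal T$ proves (1.1).

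Finally, suppose that $f$ and $g$ have the same sets $T_s^\pm$. If $|f(z)-g(z)|\ge3\gamma$ at a point $z\in Z$, then $z\in T_s^+\cap T_s^-$ for some $s$. Thus the projection splits into at most $|\mathcal T|^{2|Q|}$ parts, each of $\ell_1$-diameter at most $6\gamma n+2|Q|\ell$. Its Rademacher average is at most $6\gamma n+O(\sqrt n\log n)$, which proves 3. ∎

### 3.5 The Observed Projection

In Theorem 3.1 the leading term depends only on what the lucky functions do on the sample. For many luckiness functions this remains true for each individual distribution, with the constant 2 of the classical symmetrization inequalities. For $n\ge2$, let

$$
\beta=\mathbb E\sup_{f\in\mathcal F(\sigma_{n-1})}\mu\{x:\ f\notin\mathcal F(\sigma_{n-1},x)\},
$$

which measures the chance that one new point makes a lucky function unlucky. Write $\bar f=f-\mathbb E_\mu f$ and

$$
D=\mathbb E\sup_{f\in\mathcal F(\sigma_n)}\Big|\frac1n\sum_{i=1}^n\bar f(X_i)\Big|,\qquad
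D_\varepsilon=\mathbb E\sup_{f\in\mathcal F(\sigma_n)}\Big|\frac1n\sum_{i=1}^n\varepsilon_i\bar f(X_i)\Big| .
$$

**Theorem 3.7** *For every monotone random subclass and every $\mu$,*

$$
D\le2D_\varepsilon+4\beta\qquad\text{and}\qquad D_\varepsilon\le2D+4\beta .
$$

**Proof.** By monotone convergence we may assume that $F$ is finite. Put $Z(t)=\sup_{f\in\mathcal F(\sigma_n)}|\sum_it_i\bar f(X_i)|$. We change one coefficient at a time, as in the usual proof of the contraction principle (Ledoux and Talagrand, 1991).

Fix $i$, together with $X_j$ and $t_j$ for $j\ne i$, and let $\sigma'$ be the sample without $X_i$. Denote by $\psi_x(t)$ the value of $Z$ when $X_i=x$ and $t_i=t$. It is convex and 2-Lipschitz in $t$. If $g(x)$ is a subgradient at 0, then $\psi_x(t)-\psi_x(0)-tg(x)$ is nonnegative, convex and zero at 0. Consequently,

$$
\psi_x(0)+g(x)\le\psi_x(1)\le\tfrac12\big(\psi_x(2)+\psi_x(-2)\big)+g(x). \tag{3.1}
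$$

If $\mathcal F(\sigma')$ is empty, take $g=0$. Otherwise choose $f^*\in\mathcal F(\sigma')$ and a sign $y$ maximizing $y\sum_{j\ne i}t_j\bar f^*(X_j)$. Whenever $f^*\in\mathcal F(\sigma',x)$, monotonicity shows that it attains $\psi_x(0)$, so we may take $g(x)=y\bar f^*(x)$. Elsewhere take the right derivative. Since $\bar f^*$ is centered,

$$
|\mathbb E_\mu g|\le4\mu\{x:f^*\notin\mathcal F(\sigma',x)\},
$$

and the right side has expectation at most $4\beta$.

Using the second inequality in (3.1) to replace each coefficient 1 by $2\varepsilon_i$ gives the first claim. For the second, note that $Z(\varepsilon)\le Z(1_{\{\varepsilon=1\}})+Z(1_{\{\varepsilon=-1\}})$. Use the first inequality in (3.1) to replace the zeros in these two vectors, of which there are $n$ in total, by ones. ∎

For example, suppose that $f$ is lucky when the sample avoids a set $E_f$, and that these sets have VC-dimension $k$. Apply Theorem 3.2 to their indicators. Since $2^x\le1+x$ on $[0,1]$, Jensen's inequality gives

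$$
\beta\le\frac{\log_2(3\Phi_k(2n))}{n-1}.
$$

So, up to a term of order $k\log n/n$, the observed class obeys the same symmetrization inequalities as a class fixed in advance. The margin in $\mathbb R^p$ is of this kind, with $k=O(p)$.
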